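\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PWF}{\mathcal{P}_{\mathrm{WF}}}
\newcommand{\VST}{V_{\mathrm{ST}}}
\newcommand{\VBF}{V_{\mathrm{BF}}}

\title{Short Proofs of Finite Blocklength Bounds for a Block Fading Channel with CSIT and CSIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of bounds on the maximal coding rate of a block fading Gaussian channel whose gains are known to the receiver and, causally, to the transmitter. The block size is fixed and the number of blocks grows. The gains are i.i.d.\ across blocks and have a finite third logarithmic moment, which covers the finite valued model of Deekshith and Sharma. Under a short term power constraint, our lower and upper bounds agree in the second order term, with remainders $o(\sqrt n)$ and $O(\log n)$ in the logarithm of the codebook size at blocklength $n$. The only limit theorems needed are the central limit and Berry--Esseen theorems for i.i.d.\ sums. Under a long term constraint $\bar P$, with non-constant fading, we deduce that the $\epsilon$-capacity is the water filling capacity at power $\bar P/(1-\epsilon)$. Each of the four bounds of Deekshith and Sharma follows wherever it is true. We also identify the cases in which their statements need correction.
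\end{abstract}

\section{Introduction}
A wireless link with a strict latency budget must use codewords of limited length, so capacity alone does not describe it well. The second order analysis of \cite{strassen}, \cite{hayashi}, \cite{ppv} quantifies the resulting loss in rate. For a fading channel with channel state information at the transmitter (CSIT) and the receiver (CSIR), the benchmark is the capacity attained by \textit{water filling} \cite{goldsmith}.

Deekshith and Sharma \cite{ds} state four bounds on the gap to this benchmark: a lower and an upper bound under each of a \textit{short term} and a \textit{long term} power constraint. Most of the work lies in the short term pair, where CSIT causes two difficulties. A causal transmitter must respect an energy budget without knowing the future gains. A converse must account for every way in which a code might divide its energy among the fading states.

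We first recall how earlier works proceed. In \cite{ds}, the lower bounds rest on the dispersion theorem for fading channels without CSIT \cite{pv}. The upper bounds optimize a conditional normal approximation over power allocations, estimate moments of the optimizers, and adapt two lemmas from the study of discrete channels with state in \cite{tt}. In \cite{dss}, complex valued gains are treated using the $\beta\beta$ bound, McDiarmid's inequality and strong approximation of partial sums. In neither work do the short term bounds match. For parallel Gaussian channels, whose gains are not random, the dispersion is found in \cite[Theorem 78]{thesis}. In \cite{ft}, the converse is extended to feedback by quantizing the power allocations and separating those near water filling from the rest. In \cite{ll}, a second order achievability bound is obtained for cost constrained channels whose state is known non-causally.

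Our contribution is one elementary device for each difficulty. For the lower bound, we use an i.i.d.\ Gaussian codebook and rescale a short final segment of the codeword, so that almost exactly the available energy is spent. For the upper bound, we multiply the usual auxiliary output density by a single exponential weight. At a cost of $O(\log n)$ nats, this bounds the information density of every code by the same i.i.d.\ sum. No types, no optimization over allocations and no earlier coding theorem are used. The two bounds meet in the second order term, and the long term bounds follow from them in a few lines.

The results of \cite{ds} cannot all be proved as printed. With non-constant fading, the short term upper bound has a misplaced block size factor when a block has more than one channel use, and the long term upper bound fails. The short term lower bound holds for $\epsilon\le 1/2$, but not for $\epsilon$ close to one. Corollary \ref{cor} gives the exact range of validity of each statement.

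Several ingredients are borrowed. Threshold decoding of a random code goes back to \cite{shannon}, and our converse starts from the change of measure inequality used in \cite{hayashi}, \cite{ppv}. Subtracting a multiple of the energy from the information density is the cost tilting of \cite{kv}. Our weight plays the role of the mixtures of auxiliary distributions in \cite{hayashi}, \cite{ft}. Correcting the use of a budget once, late in the horizon, is familiar in stochastic resource allocation \cite{rw}. Remaining silent with probability nearly $\epsilon$ is the idea of \cite[Theorem 77]{thesis} and \cite{ycdp}.

Section \ref{model} fixes the model. Sections \ref{lower} and \ref{upper} state the lower and upper bounds, Section \ref{num} evaluates them on an example, and Section \ref{con} concludes. The appendices contain all the proofs.

\section{Model and Notation}
\label{model}
A codeword occupies $B$ blocks of $n_c$ real channel uses each, so that $n=Bn_c$. In all asymptotic statements $B\to\infty$, while $n_c$, the fading law, the power $\bar P>0$ and the error probability $\epsilon$ stay fixed. The channel is
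\[
Y_t=H_tX_t+Z_t,\qquad t=1,\dots,n,
\]
where the $Z_t$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the gains. The model of \cite{ds}, with noise variance $\sigma_N^2$, reduces to this one on dividing the outputs and gains by $\sigma_N$. The gain $H_t$ is constant on each block, and the block gains are i.i.d.\ copies of a variable $H\ge0$. Throughout, we assume
\begin{equation}
\label{assume}
\PP(H>0)>0,\qquad \E\big[\log^3(1+H)\big]<\infty .
\end{equation}
This holds when $H$ takes finitely many positive values, as in \cite{ds}. We call the fading \textit{constant} if $H$ is almost surely (a.s.) constant.

Logarithms are natural, $\Var$ denotes variance, and $\mathbf X,\mathbf Y,\mathbf Z,\mathbf H$ are the vectors of length $n$. We write $\phi_s$ for the $\mathcal N(0,s)$ density and $\Phi$ for the $\mathcal N(0,1)$ distribution function. Put
\begin{equation}
\label{funcs}
C(x)=\tfrac12\log(1+x),\qquad \cL(x)=\frac{x}{1+x},\qquad
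V(x)=\frac{x(x+2)}{2(1+x)^2}=\frac{\cL(x)^2}{2}+\frac{x}{(1+x)^2}.
\end{equation}
The water filling allocation is $\PWF(h)=(\lambda-h^{-2})^+$, with $\PWF(0)=0$, where $\lambda$ solves $\E[\PWF(H)]=\bar P$. Let
\[
G=H^2\PWF(H)=(\lambda H^2-1)^+,\qquad \bC(\bar P)=\E[C(G)].
\]
Both $\lambda$ and $\bC(\bar P)$ are continuous and strictly increasing in $\bar P$. Since $1+G=\max\{1,\lambda H^2\}$, we have
\begin{equation}
\label{wf}
\frac{H^2}{1+G}\le\frac1\lambda,\qquad \PWF(H)=\lambda\cL(G),\qquad \E[\cL(G)]=\frac{\bar P}{\lambda}\le1 .
\end{equation}
We write $G_t$ for the value of $G$ at gain $H_t$, and $L_t=\cL(G_t)$. The second order term is governed by
\begin{equation}
\label{vst}
\VST=\E[V(G)]+n_c\,\Var\big[C(G)-\tfrac12\cL(G)\big]>0 .
\end{equation}
The two constants appearing in \cite{ds} are
\begin{align*}
\VBF&=\E[V(G)]+n_c\Var[C(G)]+\tfrac12\Var[\cL(G)],\\
\VBF'&=\E[V(G)]+\Var\big[n_cC(G)+\tfrac{\bar P}{2\lambda}-\tfrac12\cL(G)\big].
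\end{align*}

We use the Berry--Esseen theorem in the following form \cite[Section XVI.5]{feller}. If $T$ is a sum of $B$ i.i.d.\ variables, each with variance $\sigma^2>0$ and finite third absolute central moment $\mu_3$, then for all real $z$,
\[
\Big|\PP\big(T\le \E[T]+z\sigma\sqrt{B}\big)-\Phi(z)\Big|\le \frac{3\mu_3}{\sigma^3\sqrt B}.
\]

\section{Maximal Coding Rate: Lower bounds}
\label{lower}
The message $S$ is uniform on $\{1,\dots,M\}$ and independent of $(\mathbf H,\mathbf Z)$. An encoder maps a message $m$ and the gains to a word $\mathbf X(m,\mathbf H)$. It is \textit{causal} if $X_t$ depends only on $m$ and $H_1,\dots,H_t$. A decoder $\psi$ must satisfy $\PP(\psi(\mathbf Y,\mathbf H)\ne S)\le\epsilon$. The short term and long term constraints require, for every $m$,
\[
\mathbf{ST}:\ \ \|\mathbf X(m,\mathbf H)\|^2\le n\bar P\ \text{ a.s.},\qquad\qquad
\mathbf{LT}:\ \ \E\big[\|\mathbf X(m,\mathbf H)\|^2\big]\le n\bar P .
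\]
Let $M^*_{\mathrm{ST}}$ and $M^*_{\mathrm{LT}}$ be the largest values of $M$ attainable by causal encoders under the respective constraints.

\begin{thm}
\label{st_lb}
Assume (\ref{assume}). For every $0<\epsilon<1$,
\[
\log M^*_{\mathrm{ST}}\ge n\bC(\bar P)+\sqrt{n\VST}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\]
\end{thm}
\begin{proof}
The proof is in Appendix A.
\end{proof}

Under the $\mathbf{LT}$ constraint, the first few gains can serve as a coin toss that decides whether to transmit at all.

\begin{thm}
\label{lt_lb}
Assume (\ref{assume}). For every $0<\epsilon<1$,
\begin{equation}
\label{lt1}
\log M^*_{\mathrm{LT}}\ge n\bC(\bar P)+\sqrt{n\VBF}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{equation}
If the fading is not constant, then moreover
\begin{equation}
\label{lt2}
\log M^*_{\mathrm{LT}}\ge n\,\bC\Big(\frac{\bar P}{1-\epsilon}\Big)+o(n).
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix B.
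\end{proof}

\section{Maximal Coding Rate: Upper bounds}
\label{upper}
The next two results show that the second order term of Theorem \ref{st_lb} and the first order term of (\ref{lt2}) cannot be improved, even by a transmitter that knows all the gains in advance.

\begin{thm}
\label{st_ub}
Assume (\ref{assume}). For every $0<\epsilon<1$,
\[
\log M^*_{\mathrm{ST}}\le n\bC(\bar P)+\sqrt{n\VST}\,\Phi^{-1}(\epsilon)+O(\log n).
\]
The bound also holds for non-causal encoders.
\end{thm}
\begin{proof}
The proof is in Appendix C.
\end{proof}

\begin{thm}
\label{lt_ub}
Assume (\ref{assume}). For every $0<\epsilon<1$,
\[
\log M^*_{\mathrm{LT}}\le n\,\bC\Big(\frac{\bar P}{1-\epsilon}\Big)+o(n).
\]
The bound also holds for non-causal encoders.
\end{thm}
\begin{proof}
The proof is in Appendix D.
\end{proof}

We now compare these results with Theorems 1--4 of \cite{ds}. In order, they read as follows, the last two being stated for $\epsilon<1/2$:
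\begin{align}
\log M^*_{\mathrm{ST}}&\ge n\bC(\bar P)-\sqrt{n/2}+\sqrt{n\VBF}\,\Phi^{-1}(\epsilon)+o(\sqrt n),\tag{DS1}\\
\log M^*_{\mathrm{LT}}&\ge n\bC(\bar P)+\sqrt{n\VBF}\,\Phi^{-1}(\epsilon)+o(\sqrt n),\tag{DS2}\\
\log M^*_{\mathrm{ST}}&\le n\bC(\bar P)+\sqrt{n\VBF'}\,\Phi^{-1}(\epsilon)+O(\log n),\tag{DS3}\\
\log M^*_{\mathrm{LT}}&\le n\bC(\bar P)+\sqrt{n}/(2\lambda)+\sqrt{n\VBF'}\,\Phi^{-1}(\epsilon)+O(\log n).\tag{DS4}
\end{align}

\begin{cor}
\label{cor}
Assume (\ref{assume}). If the fading is constant, all four bounds hold. Otherwise:
\begin{enumerate}
\item (DS1) holds if and only if $(\sqrt{\VBF}-\sqrt{\VST})\,\Phi^{-1}(\epsilon)\le1/\sqrt2$. For every $\epsilon\le1/2$ it holds even without the term $-\sqrt{n/2}$.
\item (DS2) holds for every $0<\epsilon<1$.
\item For $\epsilon<1/2$, (DS3) holds if and only if $n_c=1$. With $\VST$ in place of $\VBF'$, it holds for every $n_c$.
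\item (DS4) fails for every $\epsilon$.
\end{enumerate}
\end{cor}
\begin{proof}
The proof is in Appendix E.
\end{proof}

The correction to (DS3) is the one suggested by \cite[Appendix C]{ds} itself. The block mean used there is $n_c[C(G)+\bar P/(2\lambda)-\cL(G)/2]$, and its variance per channel use is the second term of (\ref{vst}). The argument given for (DS4) relies on concentration of the transmitted energy, which fails for the code in our Appendix B. The upper bound stated in \cite[Theorem 1]{dss} carries the complex analogue of $\VBF$. Since a complex channel use amounts to two real ones, that constant should likewise be replaced by the analogue of $\VST$.

\section{Numerical Examples}
\label{num}
Let $H$ equal $1$ or $2$ with equal probability, and let $\bar P=11/8$. Then $\lambda=2$, $G\in\{1,7\}$, $\bC(\bar P)=\log2\approx0.6931$ and $\E[V(G)]=111/256$. The three constants are as follows.
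\begin{center}
\begin{tabular}{c|ccc}
$n_c$ & $\VST$ & $\VBF$ & $\VBF'$\\ \hline
1 & 0.498 & 0.571 & 0.498\\
2 & 0.561 & 0.691 & 0.793\\
10 & 1.073 & 1.652 & 11.804
\end{tabular}
\end{center}
Take $n_c=10$ and $\epsilon=0.01$. By Theorems \ref{st_lb} and \ref{st_ub}, the coefficient of $\sqrt n$ in $\log M^*_{\mathrm{ST}}$ is about $-2.41$. The lower bound (DS1) gives $-3.70$, while the upper bound (DS3) gives $-7.99$. These two printed bounds thus contradict each other, which shows independently of our proofs that a correction is needed. Under the $\mathbf{LT}$ constraint, the maximal rate tends to $\bC(\bar P/0.99)\approx0.6966$ nats per channel use.

\section{Conclusion}
\label{con}
For i.i.d.\ block fading satisfying (\ref{assume}), one rescaling of a Gaussian codeword and one reweighting of the output density determine the second order coding rate under the $\mathbf{ST}$ constraint. This rate is the same for causal and non-causal CSIT. Under the $\mathbf{LT}$ constraint with non-constant fading, we have determined the first order term. We have not identified the next term in either expansion.

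\section*{Appendix A}
\subsection*{Lower bound: $\mathbf{ST}$ constraint}
Here $A_n=O_P(b_n)$ means, as usual, that $A_n/b_n$ is bounded in probability.

\textit{Encoder.} Split the codeword into a head of $\ell=n-k$ uses and a tail of $k=n_c\lceil B^{2/3}\rceil$ uses. Both consist of whole blocks. Draw independent $\mathcal N(0,1)$ variables $U_t(m)$, and define the \textit{nominal} word of message $m$ by
\[
X_t(m)=\sqrt{\theta_t(m)\,\PWF(H_t)}\;U_t(m).
\]
On the head, $\theta_t(m)=1$. On the tail, $\theta_t(m)=\theta(m)$, the point of $[\frac12,2]$ nearest to
\begin{equation}
\label{theta}
\frac{1}{k\bar P}\Big(n\bar P-n^{2/5}-\sum_{t\le\ell}X_t(m)^2\Big).
\end{equation}
At time $t$ the encoder sends $X_t(m)$ if $\sum_{j\le t}X_j(m)^2\le n\bar P$, and sends $0$ otherwise. For every realization of the codebook, this encoder is causal and satisfies $\mathbf{ST}$.

We omit the argument $m$ for the transmitted message. By Chebyshev's inequality, the head has energy $\ell\bar P+O_P(\sqrt n)$, so (\ref{theta}) equals $1+O_P(n^{-1/6})$. Hence $\theta=1+O_P(n^{-1/6})$, and $\theta$ equals (\ref{theta}) with probability tending to one. Given the head, the energy of the tail has mean $k\theta\bar P$ and variance $O(k)$. The nominal word therefore satisfies
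\begin{equation}
\label{energy}
\|\mathbf X\|^2=n\bar P-n^{2/5}+O_P(n^{1/3}).
\end{equation}
In particular, it is sent unchanged with probability $1-o(1)$.

\textit{Decoder.} The receiver knows $\mathbf H$, and hence every nominal word. It computes
\[
J_m(\mathbf y)=\sum_{t=1}^n\log\frac{\phi_1(y_t-H_tX_t(m))}{\phi_{1+\theta_t(m)G_t}(y_t)}
\]
and looks for a unique $m$ with $J_m(\mathbf Y)>\gamma$. Fix $\mathbf y$ and the gains. Then $\theta_t(m)$ is determined by $U_1(m),\dots,U_{t-1}(m)$, and averaging the $t$th numerator over $U_t(m)$ gives the $t$th denominator. Integrating out $U_n(m),\dots,U_1(m)$ in turn shows that $e^{J_m(\mathbf y)}$ has mean one. For a message $m$ that was not sent, the $U_t(m)$ are independent of $(\mathbf Y,\mathbf H)$, so $\PP(J_m(\mathbf Y)>\gamma)\le e^{-\gamma}$ by Markov's inequality. The error probability, averaged over codebooks, is thus at most
\begin{equation}
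\label{err}
\PP(J\le\gamma)+Me^{-\gamma}+o(1),
\end{equation}
where $J$ is the score of the transmitted message at the nominal output $y_t=H_tX_t+Z_t$.

\textit{The law of $J$.} By (\ref{wf}), $X_t^2=\lambda\theta_tL_tU_t^2$. Hence
\begin{equation}
\label{split}
J=\frac{\|\mathbf X\|^2}{2\lambda}+\sum_{t=1}^nf_t(\theta_t),\qquad
f_t(u)=C(uG_t)+\frac{(\sqrt{uG_t}\,U_t+Z_t)^2}{2(1+uG_t)}-\frac{Z_t^2}{2}-\frac{uL_tU_t^2}{2}.
\end{equation}
For fixed $u\in[\frac12,2]$, we have $|f_t(u)|\le C(2G_t)+2U_t^2+Z_t^2$, which is square integrable. The mean of $f_t(u)$ is
\[
F(u)=\E\big[C(uG)-\tfrac u2\cL(G)\big].
\]
Differentiating gives $F'(1)=0$ and $|F''(u)|\le 1/(2u^2)\le 2$. Condition on the head and apply Chebyshev's inequality to the blocks of the tail. Since $k(\theta-1)^2=O_P(n^{1/3})$, we obtain
\begin{equation}
\label{tail}
\sum_{t>\ell}f_t(\theta)=kF(\theta)+O_P(\sqrt k)=kF(1)+O_P(n^{1/3}).
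\end{equation}
On the head, the terms in $U_t^2$ cancel:
\[
f_t(1)=C(G_t)-\frac{L_tZ_t^2}{2}+\frac{\sqrt{G_t}}{1+G_t}\,U_tZ_t .
\]
Given the gains, these terms are independent, with means $C(G_t)-L_t/2$ and, by (\ref{funcs}), variances $V(G_t)$. Their sums over blocks are therefore i.i.d., with mean $n_cF(1)$ and variance
\[
n_c\E[V(G)]+n_c^2\,\Var\big[C(G)-\tfrac12\cL(G)\big]=n_c\VST .
\]
Also, $F(1)=\bC(\bar P)-\bar P/(2\lambda)$ by (\ref{wf}), and $\ell/n\to1$. The central limit theorem, together with (\ref{energy}), (\ref{split}) and (\ref{tail}), shows that $(J-n\bC(\bar P))/\sqrt{n\VST}$ converges in law to $\mathcal N(0,1)$.

Fix $0<\epsilon'<\epsilon$, and take $\gamma=n\bC(\bar P)+\sqrt{n\VST}\,\Phi^{-1}(\epsilon')$ and $M=\lfloor e^\gamma/n\rfloor$. Then (\ref{err}) tends to $\epsilon'$, so for all large $n$ some codebook of size $M$ has error probability at most $\epsilon$. Letting $\epsilon'\uparrow\epsilon$ proves the theorem. \qed

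\section*{Appendix B}
\subsection*{Lower bound: $\mathbf{LT}$ constraint}
If the fading is constant, then $\VBF=\VST$, and (\ref{lt1}) follows from Theorem \ref{st_lb} because $\mathbf{ST}$ implies $\mathbf{LT}$.

Otherwise, choose $h_0$ with $0<\PP(H>h_0)<1$, and fix $0<\delta<\epsilon$. Recording which of the first $r$ block gains exceed $h_0$ splits the sample space into $2^r$ events. For a large fixed $r$, each has probability below $\delta$. Some union $\mathcal A$ of them thus has probability $p\in[\epsilon-\delta,\epsilon)$.

The transmitter is silent during the first $r$ blocks, and stays silent if $\mathcal A$ occurs. Otherwise it uses, on the remaining $B-r$ blocks, a code from Theorem \ref{st_lb} with power $\bar P/(1-p)$ and error probability $\epsilon-p$. Each message has expected energy at most $n\bar P$, and the error probability is at most $p+(\epsilon-p)=\epsilon$. The rate is at least $\bC(\bar P/(1-p))-o(1)$. Letting $\delta\downarrow0$ gives (\ref{lt2}). This implies (\ref{lt1}), since $\bC$ is strictly increasing. \qed

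\section*{Appendix C}
\subsection*{Upper bound: $\mathbf{ST}$ constraint}
Fix a code, possibly non-causal, that has $M$ messages, has error probability at most $\epsilon$ and satisfies $\mathbf{ST}$. Put
\[
s_t=1+G_t,\qquad w=\E\Big[\frac{G}{(1+G)^2}\Big]>0,\qquad \tau=\sqrt{\frac{2\log n}{nw}} .
\]
Below, $n$ is large and $K$ is a constant that may change from line to line. Neither $K$ nor the threshold on $n$ depends on the code. We write $A=O_*(b_n)$ if $\PP(|A|>Kb_n)\le K/n$. Two standard tail estimates will be used.
\begin{itemize}
\item[(i)] A variable that is, given $(S,\mathbf H)$, a centred Gaussian of variance at most $v$ exceeds $\sqrt{2v\log n}$ in absolute value with probability at most $2/n$.
\item[(ii)] Let $\Sigma$ be a sum of $B$ i.i.d.\ copies of a fixed centred variable $\xi$ whose moment generating function is finite near $0$. Then $\log\E [e^{u\xi}]=O(u^2)$ as $u\to0$, so
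\[
\E \big[e^{\tau|\Sigma|}\big]\le\E \big[e^{\tau\Sigma}\big]+\E \big[e^{-\tau\Sigma}\big]\le 2e^{O(B\tau^2)}\le n^K .
\]
By Markov's inequality, $\tau\Sigma=O_*(\log n)$.
\end{itemize}

\textit{The weight.} Let $Q$ be the law under which $\mathbf H$ has its true distribution and, given $\mathbf H$, the output has density $q(\mathbf y|\mathbf H)=\prod_t\phi_{s_t}(y_t)$. Define
\[
D=\sum_{t=1}^n\frac{Y_t^2-1}{s_t^2}-nw,\qquad
\imath=\sum_{t=1}^n\log\frac{\phi_1(Y_t-H_tX_t)}{\phi_{s_t}(Y_t)} .
\]
Note that $D$ is a function of $(\mathbf Y,\mathbf H)$ alone. Under $Q$, the variables $Y_t/\sqrt{s_t}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\mathbf H$. As $s_t\ge1$ and $\E[(s_t-1)/s_t^2]=w$, estimate (ii) applies to $D$ under $Q$ and gives $\E_Q[e^{\tau|D|}]\le n^K$.

Wherever $\imath-\tau|D|\le\gamma$, the channel density is at most $e^{\gamma}e^{\tau|D|}q$. Integrate this inequality over the decoding set of each message, and average over the messages and the gains. For each $\mathbf H$ the decoding sets are disjoint, so for every $\gamma$,
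\begin{equation}
\label{meta}
\PP\big(\imath-\tau|D|\le\gamma\big)-\epsilon\;\le\;\PP\big(\imath-\tau|D|\le\gamma,\ \psi(\mathbf Y,\mathbf H)=S\big)\;\le\;\frac{e^\gamma}{M}\,\E_Q\big[e^{\tau|D|}\big]\;\le\;\frac{e^\gamma n^K}{M}.
\end{equation}

From here on we work under the true law. Let $a_t=H_tX_t/s_t$. By (\ref{wf}) and $\mathbf{ST}$,
\[
\|\mathbf a\|^2\le\sum_t\frac{H_t^2X_t^2}{s_t}\le\frac{n\bar P}{\lambda}\le n .
\]
Write $\mathbf a=\|\mathbf a\|\mathbf e$, with $\mathbf e$ a unit vector determined by $(S,\mathbf H)$, and let $N=\langle\mathbf e,\mathbf Z\rangle$. Substituting $Y_t=H_tX_t+Z_t$ in $\imath$ gives
\begin{equation}
\label{dens}
\imath=\sum_t\Big[C(G_t)-\frac{L_tZ_t^2}{2}+\frac{H_t^2X_t^2}{2s_t}+a_tZ_t\Big]
\le\frac{n\bar P}{2\lambda}+\sum_t\Big[C(G_t)-\frac{L_tZ_t^2}{2}\Big]+\|\mathbf a\|N .
\end{equation}
The code enters the right side only through the length and the direction of $\mathbf a$. We remove these in turn.

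\textit{The length.} Since $Y_t/s_t=a_t+Z_t/s_t$,
\[
D=\|\mathbf a\|^2-nw+2\sum_t\frac{a_tZ_t}{s_t}+\sum_t\frac{Z_t^2-1}{s_t^2}.
\]
Apply (i) with $v=n$ to the first sum, and (ii) to the second. This gives $\tau\big|\|\mathbf a\|^2-nw\big|\le\tau|D|+O_*(\log n)$. By (i), $|N|\le\sqrt{2\log n}=\tau\sqrt{nw}$ with probability at least $1-2/n$. On that event,
\begin{equation}
\label{length}
\big(\|\mathbf a\|-\sqrt{nw}\big)N\le\frac{\big|\|\mathbf a\|^2-nw\big|}{\sqrt{nw}}\,|N|\le\tau|D|+O_*(\log n).
\end{equation}

\textit{The direction.} Take $N'\sim\mathcal N(0,1)$, independent of everything else, and resample the noise along $\mathbf e$:
\[
\mathbf Z'=\mathbf Z+(N'-N)\mathbf e .
\]
Given $(S,\mathbf H)$, the vector $(\mathbf Z',N)$ is obtained from the standard Gaussian vector $(\mathbf Z,N')$ by exchanging two coordinates in an orthonormal basis. Thus $\mathbf Z'$ and $N$ are standard Gaussian, and $\mathbf H,\mathbf Z',N$ are independent. Furthermore,
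\begin{equation}
\label{dir}
\sum_tL_t\big((Z_t')^2-Z_t^2\big)=(N'-N)\sum_tL_te_t(Z_t+Z_t')=O_*(\log n).
\end{equation}
The last step uses (i): given $(S,\mathbf H)$, the two factors are centred Gaussians with variances at most $2$ and $4$.

\textit{The i.i.d.\ sum.} By (\ref{dens}), (\ref{length}) and (\ref{dir}), with probability at least $1-K/n$,
\[
\imath-\tau|D|\le T+K\log n,\qquad
T=\frac{n\bar P}{2\lambda}+\sum_t\Big[C(G_t)-\frac{L_t(Z_t')^2}{2}\Big]+\sqrt{nw}\,N .
\]
Replacing $\sqrt{nw}\,N$ by a sum of $n$ fresh independent $\mathcal N(0,w)$ variables does not change the law of $T$. So $T$ is distributed as a sum of $B$ i.i.d.\ variables whose law depends on neither $n$ nor the code. They have a finite third absolute moment by (\ref{assume}). From (\ref{wf}) and (\ref{funcs}),
\[
\E[T]=n\bC(\bar P),\qquad
\Var[T]=Bn_c^2\,\Var\big[C(G)-\tfrac12\cL(G)\big]+\tfrac n2\E\big[\cL(G)^2\big]+nw=n\VST .
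\]
By the Berry--Esseen theorem, there is a constant $K_0$ such that, for all $z$,
\[
\PP\Big(\imath-\tau|D|\le n\bC(\bar P)+\sqrt{n\VST}\,z+K_0\log n\Big)\ge\Phi(z)-\frac{K_0}{\sqrt n}.
\]
Choose $z=\Phi^{-1}\big(\epsilon+(K_0+1)/\sqrt n\big)=\Phi^{-1}(\epsilon)+O(n^{-1/2})$, and let $\gamma=n\bC(\bar P)+\sqrt{n\VST}\,z+K_0\log n$. The left side of (\ref{meta}) is then at least $n^{-1/2}$. Hence $\log M\le\gamma+O(\log n)$, which is the claimed bound. \qed

\section*{Appendix D}
\subsection*{Upper bound: $\mathbf{LT}$ constraint}
Fix $P'>\bar P/(1-\epsilon)$ and a code satisfying $\mathbf{LT}$. Replace $\mathbf X(m,\mathbf H)$ by the zero word whenever its energy exceeds $nP'$. By Markov's inequality, this happens with probability at most $\bar P/P'$. The resulting non-causal code satisfies $\mathbf{ST}$ with power $P'$, and its error probability is at most $\epsilon+\bar P/P'<1$. Theorem \ref{st_ub} gives $\log M\le n\bC(P')+O(\sqrt n)$. Now let $P'\downarrow\bar P/(1-\epsilon)$. \qed

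\section*{Appendix E}
\subsection*{Proof of Corollary \ref{cor}}
For constant fading, the two power constraints coincide and $\VST=\VBF=\VBF'$. Theorems \ref{st_lb} and \ref{st_ub} then give all four bounds.

Suppose the fading is not constant. Then neither is $G$, since $G$ is positive with positive probability and determines $H$ whenever it is positive. By Theorems \ref{st_lb} and \ref{st_ub}, the coefficient of $\sqrt n$ in $\log M^*_{\mathrm{ST}}$ is exactly $\sqrt{\VST}\,\Phi^{-1}(\epsilon)$, so we only need to compare constants. Write
\[
C(G)-\tfrac12\cL(G)=\rho(C(G)),\qquad \rho(c)=c-\tfrac12(1-e^{-2c}).
\]
The function $\rho$ is strictly increasing and $1$-Lipschitz on $[0,\infty)$. Hence $0<\Var[\rho(C(G))]\le\Var[C(G)]$, and so $\VST<\VBF$. This proves item 1. Item 2 is (\ref{lt1}).

If $n_c=1$, then $\VBF'=\VST$, and (DS3) follows from Theorem \ref{st_ub}. If $n_c\ge2$, write
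\[
n_cC(G)-\tfrac12\cL(G)=n_c\,\rho(C(G))+\tfrac{n_c-1}{2}\cL(G).
\]
Both summands increase with $G$, so their covariance is non-negative. The variance of the left side is therefore at least $n_c^2\Var[\rho(C(G))]>n_c\Var[\rho(C(G))]$. Thus $\VBF'>\VST$, and (DS3) contradicts Theorem \ref{st_lb} when $\epsilon<1/2$. With Theorem \ref{st_ub}, this proves item 3. Item 4 follows from (\ref{lt2}), since $\bC(\bar P/(1-\epsilon))>\bC(\bar P)$. \qed

\end{document}
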